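\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Path Learning with\\Convex Trajectory Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trajectory advantage regression solves a penalized approximation of the path
learning problem, and is biased for every penalty coefficient. We give convex
regression losses that recover the optimal values, the optimal advantages and an
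optimal path exactly. One keeps the original parametrization, under conditions that
we show cannot be dropped. The other adds two outputs per action and allows unknown
feasible sets, unknown logging policies and stochastic transitions.
\end{abstract}

\section{Introduction}

We ask whether offline path learning (PL) can be solved exactly by one convex
regression. The main theorem of Miyaguchi~\cite{M25} is an identity relating the
loss of trajectory advantage regression (TAR) to a penalized linear program for the
optimal value function $V^*$. It implies that the two problems have the same
solution. That solution is not $V^*$, however, and following it greedily may give a
suboptimal path. The identity also relies on deterministic transitions.

We replace it with two identities centered at $V^*$ itself.
Theorem~\ref{thm:primal} changes only the penalty term of TAR. The resulting
objective is convex, has $V^*$ as its unique minimizer, and controls the value error
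and the greedy regret at the best possible order. It needs deterministic transitions,
a known feasible set and a lower bound on the path probabilities. We prove that none
of the three can be dropped as long as the model outputs only values.

Our main result, Theorem~\ref{thm:main}, goes past this barrier with two additional
outputs per action. Its loss is smooth and convex on every single trajectory. It
identifies the optimal values and an optimal policy under arbitrary stochastic
transitions, with neither the feasible set nor the logging policy known. It has one
hyperparameter, and it is exact for all values above a finite threshold set by the
coverage of the data.

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:limits} proves the
impossibility results. The two methods follow in Sections~\ref{sec:primal}
and~\ref{sec:main}. Section~\ref{sec:related} compares them with earlier work and
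Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

We write $x_+=\max(x,0)$, $|x|$ for the Euclidean norm, $|x|_M^2=x^\top Mx$, and
$s\oplus a$ for the sequence $s$ followed by $a$. All functions are measurable.

\paragraph{Offline PL.}
Let $\Acal$ be a set of $K$ actions, including an end marker $\bot$. The feasible
set $\Psi$ is a finite set of $\bot$-terminated paths of length at most $H$.
A sample $(\psi,y)$ consists of a path $\psi\sim P_\Psi$, where $P_\Psi$ has support
$\Psi$, and a label $y\in[0,1]$ with $\E[y|\psi]=J_\Psi(\psi)$. Infeasible paths have
yield $J_\Psi=0$. The optimal value $V^*(s)$ is the largest yield of a path that
starts with $s$. We put $A^*(s,a)=V^*(s\oplus a)-V^*(s)$, $J^*=V^*(\emptyset)$ and
$\sigma^2=\E[(y-J_\Psi(\psi))^2]$.

\paragraph{TAR.}
TAR models the value of a prefix $a^t$ as $V(a^t)=c+\sum_{k\le t}A(a^{k-1},a_k)$
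with $A\le0$. These are exactly the \emph{monotone} functions, meaning those with
$V(s\oplus a)\le V(s)$. A path is \emph{greedy} for $V$ if each of its actions
maximizes $A(s,\cdot)$. Given $\lambda>0$ and a state distribution $P_0$ of full
support, TAR minimizes
\[
\Lcal_{\rm TAR}(V)=\E_{s\sim P_0}[V(s)]+\tfrac\lambda2\,\E[(y-V(\psi))^2]
\]
over monotone $V\ge0$. The main theorem of~\cite{M25} states that
\begin{equation}
\label{eq:source}
\Lcal_{\rm TAR}(V)=\tfrac{\lambda\sigma^2}2+\Lcal_{\rm LP}(V)
+\tfrac\lambda2\,\E[(V(\psi)-V^*(\psi))_+^2],
\end{equation}
where $\Lcal_{\rm LP}$ is the objective of the linear program for $V^*$ with its
Bellman constraints replaced by a quadratic penalty.

\paragraph{Stochastic PL.}
In the general setting, the state at time $t\le H$ is the history
$s_t=(o_1,a_1,\ldots,a_{t-1},o_t)$, with observations in a standard Borel space.
The action $a_t$ is drawn from an unknown logging policy $\beta(\cdot|s_t)$, which we
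also view as a vector $\beta(s_t)\in\mathbb R^K$. The next observation is drawn from
an unknown kernel given $(s_t,a_t)$. The last observation is the yield
$o_{H+1}=y\in[0,1]$. An action with $\beta(a|s)=0$ is infeasible, and taking it ends
the episode with yield zero. Offline PL is the case where $o_1,\ldots,o_H$ are
constant and paths are padded with $\bot$.

For a policy $\pi$, let $V^\pi$ and $Q^\pi$ be its value functions, with
$V^\pi(s_{H+1})=y$, and put $A^\pi=Q^\pi-V^\pi$ and $J(\pi)=\E[V^\pi(s_1)]$. Fix a
deterministic policy $\pi^*$ that is feasible and optimal at every state, and mark
its quantities with a star. Expectations are over logged trajectories, and
\[
\ip fg\coloneqq\E\sum_{t=1}^Hf(s_t,a_t)g(s_t,a_t),\qquad \norm f^2\coloneqq\ip ff .
\]

\paragraph{Coverage.}
Let $z_t=\one\{a_t=\pi^*(s_t)\}/\beta(a_t|s_t)$, and define
\[
C_j\coloneqq\max_{j\le t\le H}\operatorname*{ess\,sup}\prod_{k=j}^tz_k,
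\qquad C_{\rm all}\coloneqq\max_jC_j .
\]
In offline PL, $C_1=1/P_\Psi(\psi^*)$ depends only on the optimal path $\psi^*$, and
$C_{\rm all}\le1/\min_{\psi\in\Psi}P_\Psi(\psi)$.

\section{Limits of Value-Only Regression}
\label{sec:limits}

We first record that no choice of $\lambda$ makes TAR exact, even on well-covered
instances. In this section, ``path $i$'' means $(i,\bot)$ for $i\in\{1,2\}$.

\begin{proposition}
\label{prop:bias}
Fix $\lambda$ and $P_0$. If $J^*>0$, then $V^*$ does not minimize $\Lcal_{\rm TAR}$.
Moreover, there is an instance with two paths, of probabilities $1/3$ and $2/3$, in
which the suboptimal path is greedy for the minimizer.
\end{proposition}
\begin{proof}
Replacing $V^*$ by $(1-\epsilon)V^*$ changes the loss by
$-\epsilon\E_{P_0}[V^*]+O(\epsilon^2)$, which proves the first claim.

For the second, let $n_i=P_0(i)+P_0((i,\bot))$ and label the paths so that
$n_1\ge n_2$. Take $(p_1,p_2)=(1/3,2/3)$. We can choose yields $J_1>J_2$ such that
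$\tilde J_i=J_i-n_i/(\lambda p_i)$ satisfy $\tilde J_1<\tilde J_2$. The minimizer
vanishes outside the prefixes of $\Psi$ and has $V(i)=V((i,\bot))=u_i$, where
$u\ge0$ minimizes
$P_0(\emptyset)\max_iu_i+\frac\lambda2\sum_ip_i(u_i-\tilde J_i)^2$.
If $u_1>u_2$, optimality gives $u_1<\tilde J_1<\tilde J_2\le u_2$, a contradiction.
Hence path $2$ is greedy.
\end{proof}

A \emph{value-only loss} is any real-valued function $\ell(W;\cdot)$ of one sample
and a table $W$ of candidate optimal values (state values, action values or both).
The table ranges over a convex set containing the true tables. No regularity is
assumed, and data-independent terms such as $\E_{P_0}[V]$ are allowed. The loss is
\emph{exact} on a family of instances if, in each instance, the true table minimizes
the expected loss and every minimizer agrees with it on the support of the data.

\begin{proposition}
\label{prop:impossible}
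\leavevmode
\begin{enumerate}
\item[(i)] If $\Psi$ is unknown, no value-only loss is exact for offline PL, even
when every feasible path has probability at least $1/3$.
\item[(ii)] If $\Psi$ is known but $P_\Psi$ has no known lower bound, no value-only
loss is both exact and convex in expectation.
\item[(iii)] No value-only loss is exact for stochastic PL, even when $H=2$ and the
feasible actions are known and logged with probability at least $1/3$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use an envelope formula. Suppose that $W_x$ minimizes $f(W)+xg(W)$ for each
$x\in[x_0,x_1]$, with minimum $G(x)$. For $x<x'$ we have
$g(W_{x'})\le\frac{G(x')-G(x)}{x'-x}\le g(W_x)$. Thus $g(W_x)$ is nonincreasing and
\begin{equation}
\label{eq:envelope}
G(x_1)-G(x_0)=\int_{x_0}^{x_1}g(W_x)\,dx .
\end{equation}
If $W_{x'}$ is never a minimizer at $x\ne x'$, then $g(W_x)$ is strictly decreasing.

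In (i) and (ii), let $W_{\mu_1,\mu_2}$ be the true table when paths $1$ and $2$ have
yields $\mu_1$ and $\mu_2$. Let $r_i(W)=\ell(W;i,\frac12)$.

(i) Give path $1$ the constant label $\frac12$ and path $2$ a Bernoulli($\mu$) label.
Let their probabilities have ratio $k:1$, with $k\in\{1,2\}$. The expected loss is
proportional to $kr_1+\ell(\cdot;2,0)+\mu g$, where
$g=\ell(\cdot;2,1)-\ell(\cdot;2,0)$. Exactness and~\eqref{eq:envelope} give
\[
k\,[r_1(W_{\frac12,1})-r_1(W_{\frac12,0})]
=\ell(W_{\frac12,0};2,0)-\ell(W_{\frac12,1};2,1)+\int_0^1g(W_{\frac12,\mu})\,d\mu .
\]
The right side does not depend on $k$, so the bracket vanishes. Now make path $2$
infeasible. The expected loss is $r_1$ and the true table is $W_{\frac12,0}$. Hence
$W_{\frac12,1}$ is also a minimizer, although its root value is wrong.

(ii) Let the probability of path $2$ tend to zero, keeping the label $\frac12$ on
path $1$. The limit shows that $r_1$ is convex and is minimized by both
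$W_{\frac12,0}$ and $W_{\frac12,1}$. It is therefore minimized by their midpoint,
which has value $\frac12$ on both paths and $\frac34$ at the root. By symmetry, this
table also minimizes $r_2$. So it minimizes the expected loss when all labels equal
$\frac12$, contradicting exactness.

(iii) A forced first action is followed by an observation $X$, $Y$ or $Z$, with
probabilities $\alpha$, $c$ and $1-\alpha-c$, where $\alpha,c\in[\frac14,\frac13]$.
At $Y$ and $Z$ the action is forced, and the yields are $1$ and $0$. At $X$, one
action is logged with probability $p\in\{\frac13,\frac23\}$ and has a
Bernoulli($\mu$) yield, while the other has yield $0$. The true table $W(v,\mu)$
depends only on $\mu$ and the root value $v=\alpha\mu+c$.

For fixed $\alpha$ and $p$, let $G(c,\mu)$ be the minimal expected loss, and put
\[
D=G(\tfrac13,1)-G(\tfrac13,0)-G(\tfrac14,1)+G(\tfrac14,0).
\]
The coefficient of $\mu$ in the expected loss is $\alpha p$ times a fixed function
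of $W$. Applying~\eqref{eq:envelope} in $\mu$ thus shows that $D$ is proportional to
$p$. The coefficient of $c$ is $g=\ell(\cdot;Y)-\ell(\cdot;Z)$, so
applying~\eqref{eq:envelope} in $c$ gives
\[
D=\int_{1/4}^{1/3}\big[g(W(\alpha+c,1))-g(W(c,0))\big]\,dc ,
\]
which does not depend on $p$. Hence $D=0$, and
$\int_{1/4}^{1/3}g(W(\alpha+c,1))\,dc$ does not depend on $\alpha$. But exactness
makes $g(W(v,1))$ strictly decreasing on each interval
$[\alpha+\frac14,\alpha+\frac13]$, and hence on $[\frac12,\frac23]$. This is a
contradiction.
\end{proof}

\section{Exact Regression in the TAR Parametrization}
\label{sec:primal}

Once the three obstructions are excluded, an exact convex objective exists. Consider
offline PL with known $\Psi$. We restrict $V$ to the tree of prefixes of $\Psi$ and
fix the advantage of every forced action at zero. Equivalently, we merge each node
that has one child with that child. Let $\Ical$ be the set of remaining internal
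nodes and $\Vcal$ the cone of monotone functions.

The constraint $A\le0$ is one half of the Bellman equation $\max_aA(s,a)=0$. For the
other half, we use the penalty
\[
\phi(x)\coloneqq\max_{t\ge0}\Big[t^2-\sum_{a=1}^k(t-x_a)_+^2\Big],
\qquad x\in[0,\infty)^k,\quad k\ge2,
\]
evaluated at $x=-A(s,\cdot)$. For $k=2$ it equals $2x_1x_2$. It is not convex, but
its lack of convexity can be charged to the children of $s$.

\begin{lemma}[Curvature transfer]
\label{lem:phi}
The function $\phi$ is continuous, satisfies $\phi(x)\ge\min_ax_a^2$, and vanishes
exactly when $\min_ax_a=0$. Moreover,
\[
g(v,u)\coloneqq\phi(v\one-u)+|u|^2-v^2
\]
is convex on the cone $\{(v,u):v\ge\max_au_a\}$.
\end{lemma}
\begin{proof}
The bracket defining $\phi$ is nonincreasing for $t\ge x_1+x_2$, so the maximum is
attained and is continuous in $x$. Taking $t=\min_ax_a$ gives the lower bound. If
some $x_a$ is zero, the bracket is nonpositive for all $t$.

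Substituting $\tau=v-t$ gives
\begin{equation}
\label{eq:tau}
\phi(v\one-u)=\max_{\tau\le v}\Big[(v-\tau)^2-\sum_a(u_a-\tau)_+^2\Big].
\end{equation}
Thus $g=\max_{\tau\le v}g_\tau$, where
$g_\tau(v,u)=\tau^2-2v\tau+\sum_a[u_a^2-(u_a-\tau)_+^2]$. Each $g_\tau$ is convex,
since the summand has the nondecreasing derivative $2\min(u_a,\tau)$.

At an interior point of the cone, $\phi>0$, so a maximizing $\tau$ satisfies
$\tau<v$ and stays admissible nearby. Hence $g$ has a local convex minorant touching
it at that point. In particular, $2g(\xi)\le g(\xi-h)+g(\xi+h)$ for every interior
$\xi$ and all small $h$. If $g$ exceeded its chord on an interior segment, this
inequality would fail at the first point where the excess is maximal. So $g$ is
convex on the interior, and on the whole cone by continuity.
\end{proof}

For $\rho>0$, write $\phi_s=\phi(-A(s,\cdot))$ and define
\[
\Lcal_\rho(V)\coloneqq\E[(y-V(\psi))^2]+\rho\sum_{s\in\Ical}\phi_s .
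\]
Like the $P_0$ term of TAR, the penalty uses no data and can be estimated without
bias by sampling nodes.

\begin{theorem}
\label{thm:primal}
For every $\rho>0$ and $V\in\Vcal$,
\begin{equation}
\label{eq:primal}
\Delta\coloneqq\Lcal_\rho(V)-\sigma^2
=\E[(V(\psi)-V^*(\psi))^2]+\rho\sum_{s\in\Ical}\phi_s ,
\end{equation}
and $V^*$ is the unique minimizer of $\Lcal_\rho$ on $\Vcal$. If
$\rho\le\min_{\psi\in\Psi}P_\Psi(\psi)$, then $\Lcal_\rho$ is convex on $\Vcal$, and
for every greedy path $\hat\psi$,
\begin{equation}
\label{eq:primal_bounds}
\max_s|V(s)-V^*(s)|\le\sqrt{\Delta/\rho},\qquad
J^*-J_\Psi(\hat\psi)\le\sqrt{(H+2)\Delta/\rho}.
\end{equation}
\end{theorem}
\begin{proof}
Equation~\eqref{eq:primal} is the bias--variance decomposition. By
Lemma~\ref{lem:phi}, its right side is nonnegative. It vanishes exactly when
$V=J_\Psi$ on the leaves and $V(s)=\max_aV(s\oplus a)$ on $\Ical$, that is, when
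$V=V^*$.

Now let $\rho\le\min P_\Psi$ and $g_s=g\big(V(s),(V(s\oplus a))_a\big)$. Every node
except the root is a child exactly once, so
$\sum_sg_s=\sum_s\phi_s+\sum_\psi V(\psi)^2-V(\emptyset)^2$. Therefore
\[
\Lcal_\rho(V)=\E[y^2-2yV(\psi)]+\sum_{\psi\in\Psi}(P_\Psi(\psi)-\rho)V(\psi)^2
+\rho V(\emptyset)^2+\rho\sum_{s\in\Ical}g_s ,
\]
and every term is convex.

Put $e=V-V^*$. By~\eqref{eq:primal},
\begin{equation}
\label{eq:budget}
\sum_{\psi\in\Psi}e(\psi)^2+\sum_{s\in\Ical}\phi_s\le\Delta/\rho .
\end{equation}
If $e(s)>0$, we may take $\tau=V^*(s)$ in~\eqref{eq:tau}. Since
$V^*(s)\ge V^*(s\oplus a)$, this gives
\[
e(s)_+^2\le\phi_s+\sum_ae(s\oplus a)_+^2 ,
\]
which is trivial if $e(s)\le0$. Iterating down the tree bounds $e(s)_+^2$
by~\eqref{eq:budget}. In the other direction, monotonicity gives $e(s)\ge e(\psi)$
for the best path $\psi$ through $s$. This proves the first bound.

For the second, assume $\hat\psi\ne\psi^*$. The greedy step at $s$ lowers $V$ by
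$\min_a|A(s,a)|\le\sqrt{\phi_s}$, and $V(\emptyset)\ge V(\psi^*)$. Hence
\[
J^*-J_\Psi(\hat\psi)\le-e(\psi^*)+e(\hat\psi)
+\sum_{s\in\Ical\text{ on }\hat\psi}\sqrt{\phi_s}.
\]
There are at most $H+2$ terms, so the Cauchy--Schwarz inequality
and~\eqref{eq:budget} finish the proof.
\end{proof}

Thus a model class only has to contain $V^*$ for the minimizer to be $V^*$. The
corresponding assumption in~\cite{M25} is that it contains a minimizer of
$\Lcal_{\rm LP}$, which varies with $\lambda$, $P_0$ and $P_\Psi$.

The theorem is sharp in three respects. First, with two equally likely paths, the
second derivative of $\Lcal_\rho$ in the direction $(v,u)=(0,(1,-1))$ is $2-4\rho$,
so the range of $\rho$ cannot be enlarged. Second, if $P_\Psi\equiv\rho$, raising $V^*$
by a constant along $\psi^*$ gives equality in the first bound
of~\eqref{eq:primal_bounds}. Third, no other convex extension of least squares
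avoids the factor $\sqrt H$ in the second bound.

\begin{proposition}
For each $H\ge4$, there is an instance with $P_\Psi\equiv\rho$ and the following
property. Let $\Lcal'$ be any convex function on $\Vcal$ that equals
$\E[(y-V(\psi))^2]$ whenever $\max_aA(s,a)=0$ on $\Ical$. Then some $V\in\Vcal$ has
greedy regret $r>0$ and $\Lcal'(V)-\sigma^2\le16\rho r^2/H$.
\end{proposition}
\begin{proof}
For $k\le H$, let $s_k$ consist of $k-1$ copies of one action, and let
$\psi_k=s_k\oplus\bot$. Give $\psi_k$ probability $\rho=1/H$ and yield
$J_k=\frac12-k\delta$, where $\delta=1/(2H+4)$. Let $V^\pm$ satisfy the Bellman
equation with leaf values $J_k\pm2\delta(-1)^k$, and let $V$ be their average.
Convexity gives $\Lcal'(V)-\sigma^2\le4\delta^2$.

We have $V(\psi_k)=J_k$. For $2\le k\le H-1$,
\[
V(s_k)\ge\tfrac12(J_k+2\delta)+\tfrac12(J_{k+1}+2\delta)>J_{k-1}.
\]
So the greedy path reaches $s_{H-1}$ and ends at $\psi_{H-1}$. Its regret is
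$r=(H-2)\delta\ge H\delta/2$, which gives the claim.
\end{proof}

\section{Exact Regression for Stochastic PL}
\label{sec:main}

By Proposition~\ref{prop:impossible}, the general problem requires outputs other
than values. Fix $B>0$ and put $\kappa=2K(B+1)^2$. A model $\theta=(Q,w,\eta)$ assigns
three vectors in $\mathbb R^K$ to each state, subject to
\[
Q(s)\in[0,1]^K,\qquad w(s)\in[0,B]^K,\qquad|\eta(s)|\le\kappa .
\]
Let $\Theta_B$ be the convex set of all such models. Here $Q$ estimates $Q^*$. In
offline PL it may be given the TAR form
$Q(a^{t-1},a_t)=c+\sum_{k\le t}A(a^{k-1},a_k)$, which is linear in $(c,A)$.

We regard $w$ as a flow toward the end of the trajectory, and define the inflow $m$ by
\begin{equation}
\label{eq:m}
m(s_1)=1,\qquad m(s_{t+1})=w(s_t,a_t)+Q(s_t,a_t).
\end{equation}
Thus $Q(s,a)$ is the flow added after action $a$, and
\begin{equation}
\label{eq:U}
U(s)\coloneqq\beta(s)\cdot w(s)-m(s)
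\end{equation}
is the flow added at $s$. One unit added at $s$ earns at most $V^*(s)$. If adding $U$
units costs $U^2/2$, the best amount to add is therefore $V^*(s)$. The next lemma
does the accounting.

\begin{lemma}[Flow decomposition]
\label{lem:flow}
Let $Q$ and $w$ be bounded. Define $m$ and $U$ by~\eqref{eq:m} and~\eqref{eq:U},
with any constant $m_1$ in place of $m(s_1)=1$. For every policy $\pi$,
\[
\E[y\,m(s_{H+1})]=m_1J(\pi)+\ip Q{Q^\pi}+\ip U{V^\pi}+\ip w{A^\pi}.
\]
\end{lemma}
\begin{proof}
Condition first on $(s_t,a_t)$ and then on $s_t$. With the functions on the right
evaluated at time $t$,
\[
\E[m(s_{t+1})V^\pi(s_{t+1})]=\E[(w+Q)Q^\pi]=\E[QQ^\pi+wA^\pi+(U+m)V^\pi].
\]
Sum over $t\le H$ and use $V^\pi(s_{H+1})=y$.
\end{proof}

The cost $U^2/2$ is the square of an expectation under the unknown $\beta$, so a
direct unbiased estimate would need two actions drawn at the same state. The output
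$\eta$ removes this need and preserves convexity. Put
\[
d(s)=w(s)-m(s)\one,\qquad M(s)=\kappa I-d(s)d(s)^\top,\qquad b(s)=M(s)^{-1}\eta(s).
\]
Then $U=\beta\cdot d$. Each coordinate of $d$ is at most $B+1$ in absolute value, so
\begin{equation}
\label{eq:M}
|d|^2\le\kappa/2,\qquad(\kappa/2)I\preceq M\preceq\kappa I .
\end{equation}

\begin{lemma}[Single-sample square]
\label{lem:square}
The function $h_a(\eta,d)=\frac12\eta^\top M^{-1}\eta-\eta_a$ is smooth and jointly
convex on $\{|d|^2<\kappa\}$. For every probability vector $\beta$,
\[
\E_{a\sim\beta}[h_a(\eta,d)]
=\tfrac12(\beta\cdot d)^2+\tfrac12|b-\beta|_M^2-\tfrac\kappa2|\beta|^2 .
\]
\end{lemma}
\begin{proof}
On this set $M$ is positive definite, and
\[
\eta^\top M^{-1}\eta=\max_x\big[2\eta\cdot x-\kappa|x|^2+(x\cdot d)^2\big]
\]
is a maximum of convex functions of $(\eta,d)$. The identity follows by expanding
$|b-\beta|_M^2=\eta^\top M^{-1}\eta-2\eta\cdot\beta+\kappa|\beta|^2-(\beta\cdot d)^2$.
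\end{proof}

We propose to minimize $\Lcal(\theta)=\E[\ell(\theta)]$, where the loss of one
trajectory is
\begin{equation}
\label{eq:loss}
\ell(\theta)\coloneqq\sum_{t=1}^H
\Big[\tfrac12Q(s_t,a_t)^2+h_{a_t}\big(\eta(s_t),d(s_t)\big)\Big]-y\,m(s_{H+1}).
\end{equation}
It uses the model only at the visited states and does not involve $\beta$. The
estimates of the value, the advantage and the policy are
\[
V_\theta=b\cdot d,\qquad A_\theta=Q-V_\theta,\qquad
\pi_\theta(a|s)\propto b(s,a)_+\,w(s,a),
\]
where $\pi_\theta(\cdot|s)$ is arbitrary if all the weights vanish. Finally, write
\[
R(\theta)\coloneqq\tfrac12\,\E\sum_{t=1}^H|b(s_t)-\beta(s_t)|^2_{M(s_t)},\qquad
\Delta(\theta)\coloneqq\Lcal(\theta)-\inf_{\Theta_B}\Lcal .
\]

\begin{theorem}
\label{thm:main}
The loss~\eqref{eq:loss} is smooth and convex in the outputs for every trajectory.
For every instance of stochastic PL and every $\theta\in\Theta_B$, the following hold.
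\begin{enumerate}
\item[(i)] There is a constant $\Lcal_0$, independent of $\theta$, such that
\begin{equation}
\label{eq:identity}
\Lcal(\theta)=\Lcal_0+\tfrac12\norm{Q-Q^*}^2+\tfrac12\norm{U-V^*}^2
+\ip w{-A^*}+R(\theta).
\end{equation}
The last four terms are nonnegative.
\item[(ii)] If $B\ge2HC_{\rm all}$, then $\min_{\Theta_B}\Lcal=\Lcal_0$ and
\[
\norm{Q-Q^*}^2\le2\Delta(\theta),\quad
\norm{V_\theta-V^*}^2\le4\Delta(\theta),\quad
\norm{A_\theta-A^*}^2\le6\Delta(\theta).
\]
\item[(iii)] If only $B\ge2HC_1$ is assumed, then
\[
J^*-J(\pi_\theta)\le\sqrt{2H\Delta(\theta)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Since $m$ and $d$ are affine in $\theta$, smoothness and convexity follow from
Lemma~\ref{lem:square}. For a triple $(Q,w,m_1)$ as in Lemma~\ref{lem:flow}, let
\[
F(Q,w,m_1)=\tfrac12\norm Q^2+\tfrac12\norm U^2-\E[y\,m(s_{H+1})].
\]
Lemma~\ref{lem:square}, applied conditionally on each $s_t$, gives
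\begin{equation}
\label{eq:F}
\Lcal(\theta)=F(Q,w,1)+R(\theta)-c_\beta,\qquad
c_\beta=\tfrac\kappa2\,\E\sum_t|\beta(s_t)|^2 .
\end{equation}
The choice $\eta=M\beta$ is admissible by~\eqref{eq:M} and makes $R=0$. In
particular, $R(\theta)\le\Delta(\theta)$.

(i) Insert Lemma~\ref{lem:flow} with $\pi=\pi^*$ into~\eqref{eq:F} and complete the
squares. This gives~\eqref{eq:identity} with
$\Lcal_0=-J^*-\frac12\norm{Q^*}^2-\frac12\norm{V^*}^2-c_\beta$. The inner product is
nonnegative because $w\ge0\ge A^*$.

(ii) Take $Q=Q^*$ and $\eta=M\beta$, and define $w$ forward in time by
\begin{equation}
\label{eq:wstar}
w(s,a)=\one\{a=\pi^*(s)\}\,\frac{m(s)+V^*(s)}{\beta(\pi^*(s)|s)} .
\end{equation}
Along a trajectory, $w_t=w(s_t,a_t)$ satisfies $w_t\le z_t(w_{t-1}+2)$ with $w_0=0$.
Hence, almost surely,
\begin{equation}
\label{eq:wbound}
w_t\le2\sum_{j\le t}\prod_{k=j}^tz_k\le2HC_{\rm all}\le B .
\end{equation}
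Since $\pi^*(s)$ is logged with positive probability, truncating $w$ at $B$ affects
only a null set of states. This model has $U=V^*$ and $wA^*=0$, so it attains $\Lcal_0$.

For a general $\theta$, \eqref{eq:M} gives
$(V_\theta-U)^2=((b-\beta)\cdot d)^2\le|b-\beta|_M^2$. By~\eqref{eq:identity},
\[
\norm{Q-Q^*}^2+\norm{U-V^*}^2+\norm{V_\theta-U}^2\le2\Delta(\theta).
\]
The three errors in (ii) are signed sums of one, two and three of these differences,
so the Cauchy--Schwarz inequality gives the bounds.

(iii) The value $\Lcal_0$ may now be unattainable. We instead compare $\theta$ with a
model in which only the flow added along $\pi^*$ is rerouted. Call a state
\emph{on course} if all its actions agree with $\pi^*$, and a pair $(s,a)$ on course
if in addition $a=\pi^*(s)$. The subscript ``$\on$'' restricts a norm or an inner
product to on-course pairs for action values, and to on-course states for $U$ and
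state values. Put $S=\frac12\norm{Q^*}_\on^2+\frac12\norm{V^*}_\on^2$.

\emph{Step 1: splitting the flow.} Define $(Q',w',0)$, with associated $m'$ and $U'$,
forward in time. Let $Q'=0$ on on-course pairs and $Q'=Q$ elsewhere. Let
$w'(s)=\gamma(s)w(s)$, where $\gamma=0$ at on-course states and
\[
\gamma=\frac{(m'+U)_+}{m+U}\qquad(0/0=0)
\]
at the others. Since $m+U=\beta\cdot w\ge0$, induction gives $0\le m'\le m$ and
$\gamma\in[0,1]$. At on-course states, $m'=U'=0$. At the others, $U'=\max(U,-m')$, so
$U'\ge U$ and $|U'|\le|U|$.

Let $(Q'',w'',1)=(Q,w,1)-(Q',w',0)$. By linearity, $m''=m-m'$ and $U''=U-U'$. Thus
$Q''=Q$ and $U''=U$ on course, while $Q''=0$ and $U''\le0$ off course. Apply
Lemma~\ref{lem:flow} to this triple with $\pi=\pi_\theta$. Using $0\le Q^\pi\le Q^*$
and $0\le V^\pi\le V^*$, we obtain
\begin{align}
F(Q,w,1)-F(Q',w',0)
&\ge\tfrac12\norm Q_\on^2+\tfrac12\norm U_\on^2-\E[y\,m''(s_{H+1})]\notag\\
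&\ge\tfrac12\norm Q_\on^2-\ip Q{Q^\pi}_\on
+\tfrac12\norm U_\on^2-\ip U{V^\pi}_\on\notag\\
&\qquad-J(\pi)-\ip{w''}{A^\pi}\notag\\
&\ge-S-J(\pi)-\ip{w''}{A^\pi}.\label{eq:split}
\end{align}

\emph{Step 2: the advantage term.} Since $w''(s)=(1-\gamma(s))w(s)$, the definition
of $\pi_\theta$ gives $\sum_ab(s,a)_+w''(s,a)A^\pi(s,a)=0$. Also, $|A^\pi|\le1$ and
$|b_+-\beta|\le|b-\beta|$. Hence
\[
\Big|\sum_a\beta(a|s)w''(s,a)A^\pi(s,a)\Big|\le\sqrt K\,B\,|b-\beta|\le|b-\beta|_M .
\]
Summing over time and applying the Cauchy--Schwarz inequality yields
$\ip{w''}{A^\pi}\le\sqrt{2HR(\theta)}$.

\emph{Step 3: the comparison model.} Define $(Q^\circ,w^\circ,1)$ by $Q^\circ=Q^*$ and
the recursion~\eqref{eq:wstar} on on-course pairs, and by zero elsewhere. Then
$U^\circ=V^*$ at on-course states and $U^\circ=0$ at the others.
Lemma~\ref{lem:flow} with $\pi^*$ gives $F(Q^\circ,w^\circ,1)=-S-J^*$.

If $(s_t,a_t)$ is on course, then $z_k\ge1$ for all $k\le t$, so every product
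in~\eqref{eq:wbound} is at most $C_1$. Therefore $w^\circ\le2HC_1\le B$, up to a null
set as before. The supports of $Q^\circ,w^\circ,U^\circ$ are disjoint from those of
$Q',w',U'$, respectively. Thus $(Q'+Q^\circ,w'+w^\circ)$, completed with its own
$\eta=M\beta$, lies in $\Theta_B$. It has $R=0$, and its value of $F$ is
$F(Q',w',0)-S-J^*$.

Comparing $\theta$ with this model through~\eqref{eq:F} and~\eqref{eq:split} gives
\[
J^*-J(\pi_\theta)\le\Delta(\theta)-R(\theta)+\sqrt{2HR(\theta)} .
\]
The right side is increasing in $R$ on $[0,H/2]$, and $R\le\Delta$. This proves the
claim when $\Delta\le H/2$. Otherwise the claim is trivial, since the regret is at
most one.
\end{proof}

Identity~\eqref{eq:identity} plays the role of~\eqref{eq:source}. The penalized
program has disappeared from the right side, and the one-sided error at complete
paths has become a two-sided error at every logged state. The counterpart of the
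corollary in~\cite{M25} now gives exact recovery, and it extends to misspecified
models and finite samples.

\begin{corollary}
Let $\Theta\subset\Theta_B$, $\epsilon=\inf_\Theta\Delta$ and $B\ge2HC_1$.
\begin{enumerate}
\item[(i)] If $\epsilon=0$, every minimizer of $\Lcal$ over $\Theta$ gives an optimal
policy. If also $B\ge2HC_{\rm all}$, it satisfies
$(Q,V_\theta,A_\theta)=(Q^*,V^*,A^*)$ almost surely.
\item[(ii)] Suppose that $\Theta$ is the affine image of a compact convex Euclidean
set of diameter $D$, on which the gradients of $\ell$ have norm at most $G$. Run
projected stochastic gradient descent on $n$ independent trajectories with step size
$D/(G\sqrt n)$. The averaged iterate $\bar\theta$ satisfies
\[
\E[J^*-J(\pi_{\bar\theta})]\le\sqrt{2H\big(\epsilon+DG/\sqrt n\big)} .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) is Theorem~\ref{thm:main} with $\Delta=0$. For (ii), the standard guarantee
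for convex losses~\cite{NJLS09} states that
$\E[\Lcal(\bar\theta)]-\inf_\Theta\Lcal\le DG/\sqrt n$ under these hypotheses. Combine
it with Theorem~\ref{thm:main}(iii) and Jensen's inequality.
\end{proof}

Coverage enters these bounds through the scale of the loss, and hence through $D$ and
$G$. Some such dependence is necessary. Let path $1$ have label $\frac12$, and let
path $2$, of probability $p\le\frac12$, have label $0$ in one instance and $1$ in
another. If $|\ell|\le\Lambda$, a minimizer for the first instance has excess loss at
most $4\Lambda p$ in the second. If its policy is optimal in the first, it has regret
$\frac12$ in the second. So the bound of Theorem~\ref{thm:main}(iii) can hold in both
only if $\Lambda\ge1/(32Hp)$.

\section{Related Work}
\label{sec:related}

The problem, the advantage parametrization and the aim of planning by regression are
due to Miyaguchi~\cite{M25}, who also asks whether such a regression can be based on
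something other than the penalized linear program. Both of our losses answer this
question.

The closest exact method is trajectory Bellman residual
minimization~\cite{CJRX25,YCJRX25}. It places maxima over actions inside a square, so
it is nonconvex, and it requires deterministic transitions. Theorem~\ref{thm:primal}
can be viewed as a convex extension of that objective on a prefix tree. For stochastic
transitions, the kernel loss~\cite{FLL19} uses pairs of samples and is nonconvex for
control. Logistic Q-learning~\cite{BCKN21} is convex, but solves a regularized problem
with a biased empirical loss. For treatment regimes with known logging policies, Laha
et al.~\cite{LSMC24,LCCS25} obtain consistent policies from nonconvex surrogates and
rule out large classes of convex ones. Their negative results concern
inverse-propensity-weighted functions of action scores, a class that does not
contain~\eqref{eq:loss}. We know of no earlier explicit convex loss on single
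trajectories that identifies $Q^*$ with unknown transitions and logging policy.

The statistical results of~\cite{JRX25,RX26} are complementary. In Markov environments
they need only state--action coverage, which can be far weaker than ours. They use a
separate RL algorithm or an actor--critic procedure in place of a single convex
regression. We do not claim to improve their sample complexity.

Several of our ingredients have known origins. Representing policies by flows on a
history tree is the sequence form~\cite{KMS96}. Eliciting an optimal value together
with its optimizer follows~\cite{FZ16,FK21}. DualDICE~\cite{NCDL19} recovers a density
ratio as the Bellman residual of an auxiliary function, and~\eqref{eq:U} reverses the
two roles. The envelope formula~\eqref{eq:envelope} is classical in the theory of
scoring rules~\cite{S71}. For two actions, $\phi$ is the usual complementarity
product~\cite{CPS92}, and its general form is motivated by moment bounds on expected
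maxima~\cite{BNT06}.

\section{Conclusion}
\label{sec:conclusion}

The bias of TAR can be removed without giving up convexity. With deterministic
transitions, a known feasible set and a lower bound on the path probabilities, a change
of penalty suffices. Two further outputs per action handle unknown feasible sets and
stochastic transitions, and the optimal policy is then recovered under coverage of that
policy alone.

Two limitations remain. The model in Theorem~\ref{thm:main} must represent the
auxiliary outputs as well as $Q^*$. Also, $C_1$ and $1/\rho$ measure coverage of whole
paths and can be exponential in $H$. We have not determined the best statistical rates
of these losses, and we have not evaluated them empirically.

\begin{thebibliography}{YCJRX25}

\bibitem[BCKN21]{BCKN21}
J.~Bas-Serrano, S.~Curi, A.~Krause and G.~Neu.
Logistic Q-learning. In \emph{AISTATS}, 2021.

\bibitem[BNT06]{BNT06}
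D.~Bertsimas, K.~Natarajan and C.-P.~Teo.
Tight bounds on expected order statistics.
\emph{Probability in the Engineering and Informational Sciences}, 20, 2006.

\bibitem[CJRX25]{CJRX25}
F.~Chen, Z.~Jia, A.~Rakhlin and T.~Xie.
Outcome-based online reinforcement learning: Algorithms and fundamental limits.
arXiv:2505.20268, 2025.

\bibitem[CPS92]{CPS92}
R.~W.~Cottle, J.-S.~Pang and R.~E.~Stone.
\emph{The Linear Complementarity Problem}. Academic Press, 1992.

\bibitem[FK21]{FK21}
R.~Frongillo and I.~A.~Kash.
Elicitation complexity of statistical properties. \emph{Biometrika}, 108, 2021.

\bibitem[FLL19]{FLL19}
Y.~Feng, L.~Li and Q.~Liu.
A kernel loss for solving the Bellman equation. In \emph{NeurIPS}, 2019.

\bibitem[FZ16]{FZ16}
T.~Fissler and J.~F.~Ziegel.
Higher order elicitability and Osband's principle.
\emph{Annals of Statistics}, 44, 2016.

\bibitem[JRX25]{JRX25}
Z.~Jia, A.~Rakhlin and T.~Xie.
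Do we need to verify step by step? Rethinking process supervision from a theoretical
perspective. arXiv:2502.10581, 2025.

\bibitem[KMS96]{KMS96}
D.~Koller, N.~Megiddo and B.~von Stengel.
Efficient computation of equilibria for extensive two-person games.
\emph{Games and Economic Behavior}, 14, 1996.

\bibitem[LCCS25]{LCCS25}
N.~Laha, N.~Chapagain, V.~Cicherski and A.~Sonabend-W.
On Fisher consistency of surrogate losses for optimal dynamic treatment regimes with
multiple categorical treatments per stage. arXiv:2505.17285, 2025.

\bibitem[LSMC24]{LSMC24}
N.~Laha, A.~Sonabend-W, R.~Mukherjee and T.~Cai.
Finding the optimal dynamic treatment regimes using smooth Fisher consistent surrogate
loss. \emph{Annals of Statistics}, 52(2):679--707, 2024.

\bibitem[Miy25]{M25}
K.~Miyaguchi.
Path learning with trajectory advantage regression. arXiv:2506.19375, 2025.

\bibitem[NCDL19]{NCDL19}
O.~Nachum, Y.~Chow, B.~Dai and L.~Li.
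DualDICE: Behavior-agnostic estimation of discounted stationary distribution
corrections. In \emph{NeurIPS}, 2019.

\bibitem[NJLS09]{NJLS09}
A.~Nemirovski, A.~Juditsky, G.~Lan and A.~Shapiro.
Robust stochastic approximation approach to stochastic programming.
\emph{SIAM Journal on Optimization}, 19, 2009.

\bibitem[RX26]{RX26}
X.~Ren and T.~Xie.
When does trajectory-level supervision permit efficient offline reinforcement learning?
arXiv:2606.18531, 2026.

\bibitem[Sav71]{S71}
L.~J.~Savage.
Elicitation of personal probabilities and expectations.
\emph{Journal of the American Statistical Association}, 66, 1971.

\bibitem[YCJRX25]{YCJRX25}
Y.~Yuan, F.~Chen, Z.~Jia, A.~Rakhlin and T.~Xie.
Trajectory Bellman residual minimization: A simple value-based method for LLM reasoning.
arXiv:2505.15311, 2025.

\end{thebibliography}

\end{document}
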